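# HÖLDER TRIVIALITY OF REGULAR CONVEX CONE INCLUSIONS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solution set of the inclusion $f(x)+g(x)\in K$, $x\in Q$. Here $Q$ is a bounded closed convex subset of a Hilbert space, $K$ is a closed convex cone in a Banach space, and $g$ is a continuous $K$-concave map satisfying Robinson's condition. The perturbation $f$ is an affine map plus finitely many convex Lipschitz functions multiplied by fixed vectors. When these terms are small in the Lipschitz norm, we show that the perturbed and unperturbed solution sets are homeomorphic. The homeomorphism and its inverse are Hölder continuous with exponent $1/7$ and depend Hölder continuously on the perturbation, with constants independent of the spaces and of the cone. An example shows that no exponent above $\frac{\sqrt5-1}{2}$ is possible. The proof rests on a Cantor–Bernstein theorem for strongly monotone maps of bounded displacement between closed convex sets.

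*2020 Mathematics Subject Classification:* 49J53, 47H05, 90C31, 52A07.

*Key words:* Variational inclusion, closed convex cone, normed convex process, Robinson's condition, monotone map, Hölder homeomorphism.

**1. Introduction.** Systems of equations and inequalities are commonly written as

$$F(x)\in K, \tag{1}$$

where $F:X\to Y$ acts between Banach spaces and $K$ is a closed convex cone. Robinson [14] extended Newton's method to (1) by projecting each iterate onto the solution set of the linearized problem. For $F=F_1+F_2$, with $F_1$ smooth and $F_2$ admitting divided differences, Pietrus and Jean-Alexis [12] project $x_k$ onto

$$\{x \mid F(x_k)+(F_1'(x_k)+[x_{k-1},x_k;F_2])(x-x_k)\in K\}. \tag{2}$$

Both papers assume that the convex process $T(x)=Ax-K$ is onto, where $A$ is the linear part of the first model. This is a form of Robinson's condition.

Such methods use the solution set of one problem as a substitute for that of a nearby problem. When $K=\{0\}$, $F$ is smooth and $X$ is a Hilbert space, the submersion theorem says that these sets are locally diffeomorphic. We ask what remains of this theorem for an arbitrary cone.

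Robinson's stability theorems [13, 15, 16] show that the sets are close to each other. Selection theorems, such as those of Dontchev [4] and Messerschmidt [9], allow one solution to be followed continuously. Neither kind of result compares the shapes of the sets. In $\mathbb R^n$, Guddat, Jongen and Rückmann [5] proved that the Mangasarian–Fromovitz condition characterizes the stability, up to homeomorphism, of a compact set defined by finitely many smooth constraints. The sets are then manifolds with boundary.

In infinite dimension a convex constraint often has no relative interior, as happens for pointwise bounds in $L^2$. The topological classification of convex sets, which begins with Keller's theorem [6, 2], then provides homeomorphisms, but no estimates. Caffarelli [3] obtained monotone Hölder homeomorphisms between convex bodies of $\mathbb R^n$, with estimates depending on $n$ and on the bodies.

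Our purpose is to prove a quantitative substitute for the submersion theorem, with $X$ a Hilbert space and $Y$ a Banach space. We obtain three results.

- If a closed convex process $T:X\rightrightarrows Y$ is onto, then its graph is homeomorphic to $T^{-1}(0)\times Y$. The homeomorphism preserves $y$, and it and its inverse are Hölder continuous on bounded sets (Theorem 5.1).
- For a convex inclusion on a bounded set, Robinson's condition implies that small perturbations change the solution set only by a bi-Hölder homeomorphism of exponent $1/7$. Points move by an amount at most proportional to the perturbation. The perturbation may contain an arbitrary affine term, together with a difference-of-convex term of finite rank which need not be smooth. The perturbed set need not be convex (Theorem 5.2).
- In both statements the fibres may fail to be bi-Hölder equivalent for every exponent above $\frac{\sqrt5-1}{2}$. In particular, Robinson's condition does not imply bi-Lipschitz stability (Proposition 6.1).

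No interior point, compactness or polyhedrality is assumed. To our knowledge, estimates of this kind that are independent of the dimension are new even for finite systems of linear inequalities. We do not determine the best exponent, and we do not treat general nonlinear perturbations of infinite rank.

Section 2 collects the tools. Section 3 describes an algorithm which turns two monotone embeddings between convex sets into a homeomorphism, and Section 4 proves its convergence. The main theorems are in Section 5 and the example is in Section 6. Throughout, $X$ is a real Hilbert space and $Y$ is a real Banach space. Their closed unit balls are $\mathbb B$ and $\mathbb B_Y$, and $\mathbb B_r(x)=x+r\mathbb B$.

**2. Preliminaries.**

**2.1. Convex sets and monotone maps.** We write $\operatorname{haus}$ for the Hausdorff distance. The normal cone to a closed convex set $C\subset X$ at $x\in C$ is
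$$N_C(x)=\{n\mid \langle n,z-x\rangle\le0\ \text{ for all } z\in C\}.$$
Let $\tilde C$ be another closed convex set. By projecting $\tilde x$ onto $C$, one sees that

$$\langle n,x-\tilde x\rangle\ge-\|n\|\operatorname{haus}(C,\tilde C)\qquad\text{for } n\in N_C(x),\ \tilde x\in\tilde C. \tag{3}$$

The element $v$ of least norm in $C$ satisfies $-v\in N_C(v)$. If $\tilde v$ is the element of least norm in $\tilde C$, two applications of (3) give

$$\|v-\tilde v\|^2\le(\|v\|+\|\tilde v\|)\operatorname{haus}(C,\tilde C). \tag{4}$$

**Definition 2.1.** *A map $a:C\to X$ is $\lambda$-strongly monotone, where $\lambda>0$, if $\langle a(x)-a(\tilde x),x-\tilde x\rangle\ge\lambda\|x-\tilde x\|^2$ on $C$. It is monotone if this holds with $\lambda=0$.*

**Theorem 2.1** ([7, Chapter III]). *Let $C\subset X$ be nonempty, closed and convex, and let $j:C\to X$ be continuous and $\lambda$-strongly monotone. For each $u\in X$ there is exactly one $z\in C$ with $u-j(z)\in N_C(z)$.*

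Two such solutions satisfy $\langle u-\tilde u,z-\tilde z\rangle\ge\lambda\|z-\tilde z\|^2$. Hence the map $u\mapsto z$ is monotone and Lipschitz.

**2.2. Convex processes and set-valued contractions.** A closed convex process $T:X\rightrightarrows Y$ is a set-valued map whose graph is a closed convex cone. If $T$ is onto, then
$$\|T^{-1}\|=\sup_{\|y\|\le1}\operatorname{dist}(0,T^{-1}(y))$$
is finite [13]. Since $T^{-1}(y)+T^{-1}(y')\subset T^{-1}(y+y')$, we have

$$\operatorname{haus}(T^{-1}(y),T^{-1}(\tilde y))\le\|T^{-1}\|\,\|y-\tilde y\|. \tag{5}$$

**Theorem 2.2** (Nadler [11], Lim [8]). *Let $U_1,U_2$ be set-valued maps of a complete metric space into itself, with nonempty closed bounded values. Suppose that they are $\kappa$-Lipschitz for the Hausdorff distance, with $\kappa<1$. Then their fixed point sets are nonempty and closed, and*
$$\operatorname{haus}(\operatorname{Fix}U_1,\operatorname{Fix}U_2)\le\frac1{1-\kappa}\sup_x\operatorname{haus}(U_1(x),U_2(x)).$$

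**2.3. A selection lemma.** The next lemma is needed only to perturb the linear part of an inclusion. Its proof adapts the classical argument for Kirszbraun's theorem, see Minty [10].

**Lemma 2.1.** *Let $(P,d)$ be a metric space of diameter at most $D$. For $p\in P$, let $\Psi_p:\mathbb B\rightrightarrows X$ have convex graph and nonempty closed bounded values. Suppose that*
$$\operatorname{haus}(\Psi_p(x),\Psi_{\tilde p}(\tilde x))\le L\|x-\tilde x\|+d(p,\tilde p).$$
*Then there are points $w_p(x)\in\Psi_p(x)$ such that*
$$\|w_p(x)-w_{\tilde p}(\tilde x)\|^2\le2L^2\|x-\tilde x\|^2+8D\,d(p,\tilde p).$$

Proof. The function $\omega(t)=8Dt-2t^2$ increases on $[0,2D]$. We prove the estimate with $\omega(d(p,\tilde p))$ as its last term. By Zorn's lemma, it suffices to extend a partial selection satisfying this estimate to one more point $(p,x)$.

The set $\Psi_p(x)$ is convex and weakly compact. So it is enough to consider finitely many values $w_i\in\Psi_{p_i}(x_i)$ already chosen. Put $d_i=d(p,p_i)$. By the minimax theorem, it is then enough to find, for each probability vector $(\pi_i)$, a point $w\in\Psi_p(x)$ with

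$$\sum_i\pi_i\|w-w_i\|^2\le\sum_i\pi_i\big(2L^2\|x-x_i\|^2+\omega(d_i)\big). \tag{6}$$

Let $\bar w,\bar x,\bar d$ be the means with weights $\pi_i$. Each $w_i$ lies within $d_i$ of $\Psi_p(x_i)$. Since the graph of $\Psi_p$ is convex, $\bar w$ lies within $\bar d$ of $\Psi_p(\bar x)$. The projection $w$ of $\bar w$ onto $\Psi_p(x)$ therefore satisfies
$$\|w-\bar w\|^2\le2L^2\|x-\bar x\|^2+2\bar d^{\,2}.$$
We now use the identity
$$\sum_i\pi_i\|w-w_i\|^2=\|w-\bar w\|^2+\frac12\sum_{i,l}\pi_i\pi_l\|w_i-w_l\|^2,$$
the same identity for the $x_i$, and the inequality $d(p_i,p_l)\le d_i+d_l$. They bound the left-hand side of (6) by
$$2L^2\sum_i\pi_i\|x-x_i\|^2+2\bar d^{\,2}+\frac12\sum_{i,l}\pi_i\pi_l\,\omega(d_i+d_l).$$
The last two terms add up to $\sum_i\pi_i\omega(d_i)$. $\square$

**3. Description of the algorithm.** The data are two convex sets, each of which is embedded monotonically in the other.

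**Definition 3.1.** *Let $0<\lambda\le1$ and $\rho>0$. A $(\lambda,\rho)$-link consists of nonempty closed convex sets $C_0,C_1\subset X$ and continuous $\lambda$-strongly monotone maps $a_0:C_0\to C_1$ and $a_1:C_1\to C_0$ such that $\|a_i(x)-x\|\le\rho$ on $C_i$.*

*Two $(\lambda,\rho)$-links are $\delta$-close if, for $i=0,1$, we have $\operatorname{haus}(C_i,\tilde C_i)\le\delta$ and*
$$\langle a_i(x)-\tilde a_i(\tilde x),x-\tilde x\rangle\ge\lambda\|x-\tilde x\|^2-\rho\delta\qquad(x\in C_i,\ \tilde x\in\tilde C_i).$$

The sets may be unbounded, and every link is $0$-close to itself. The indices of $C_k$ and $a_k$ are read modulo $2$. We put
$$\tau_k=(\lambda/5)^{2^k},\qquad\varepsilon_k=\tau_k^3\qquad(k\ge0).$$
The algorithm produces maps $h_k:C_k\to C_{k+1}$, whose directions alternate.

**Algorithm.** Average-and-invert $(C_0,C_1,a_0,a_1,\lambda)$

1. Set $h_0=a_0$.

2. For $k=0,1,2,\dots$

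 (a) Set $j_k=(1-\varepsilon_k)h_k+\varepsilon_ka_k$.

 (b) For $u\in C_{k+1}$, let $h_{k+1}(u)$ be the point $z\in C_k$ such that $u-j_k(z)\in N_{C_k}(z)$.

3. Return $h=\lim h_{2k}$.

**Remark 1.** If $h_k$ is continuous and monotone, then $j_k$ is continuous and $\lambda\varepsilon_k$-strongly monotone. By Theorem 2.1, $h_{k+1}$ is well defined, continuous and monotone. By convexity, $j_k$ maps $C_k$ into $C_{k+1}$, and hence

$$h_{k+1}(j_k(z))=z\qquad(z\in C_k). \tag{7}$$

**Remark 2.** Step (a) makes the map injective, but may destroy surjectivity. Step (b) gives a surjective map in the opposite direction, which may fail to be injective. Alternating between two dual improvements is an idea familiar from Asplund's averaging of norms [1].

**Remark 3.** The algorithm does not involve $\rho$, so any admissible value of $\rho$ may be used in the estimates. It also commutes with dilations of $X$.

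**4. Convergence analysis of the algorithm.** An *orbit of length $N$* is obtained by choosing $x_N\in C_N$ and setting $x_{k-1}=h_k(x_k)$ for $k=N,\dots,0$. For $0\le k<N$ it satisfies

$$x_{k+1}=(1-\varepsilon_k)x_{k-1}+\varepsilon_ka_k(x_k)+n_k,\qquad n_k\in N_{C_k}(x_k). \tag{8}$$

For two orbits of the same length we write
$$\Delta_k=x_k-\tilde x_k,\qquad q_k=\langle\Delta_{k+1},\Delta_k\rangle .$$
The movement along orbits will be majorized by the numbers $t_k=12\rho\tau_k^2/\lambda$. Note that
$$\sum_{i\ge k}t_i\le2t_k,\qquad\sum_{i\ge0}t_i\le\rho,\qquad\sum_{i\ge0}\varepsilon_i\le\frac2{125}.$$

**Proposition 4.1.** *For every $(\lambda,\rho)$-link, every $k\ge0$ and every $u\in C_k$,*

i) $\|h_k(u)-u\|\le4\rho$,

ii) $\|h_{k+1}(h_{k+2}(u))-u\|\le t_k$,

iii) $\|h_{k+2}(u)-h_k(u)\|\le38\rho\tau_k/\lambda$ *if $k\ge1$.*

Proof. For two orbits of the link we have $q_{-1}\ge\lambda\|\Delta_0\|^2$. By (8) and the monotonicity of normal cones,

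$$q_k\ge(1-\varepsilon_k)q_{k-1}+\lambda\varepsilon_k\|\Delta_k\|^2. \tag{9}$$

In particular all the $q_k$ are nonnegative, and $q_0\ge\lambda\|\Delta_0\|^2$.

On any orbit, $x_1=a_0(x_0)+n_0$. Since $a_1(x_1)\in C_0$,
$$0\ge\langle n_0,a_1(x_1)-x_0\rangle=\|n_0\|^2+\langle n_0,(a_1(x_1)-x_1)+(a_0(x_0)-x_0)\rangle .$$
It follows that

$$\|n_0\|\le2\rho,\qquad\|x_1-x_0\|\le3\rho. \tag{10}$$

We prove ii) by induction. Suppose that it holds for all indices smaller than $k$. Along an orbit we then have $\|x_i-x_{i-1}\|\le\|x_{i-1}-x_{i-2}\|+t_{i-2}$ for $2\le i\le k+1$. Together with (10), this gives i) for all indices up to $k+1$.

Fix $u\in C_k$ and compare the orbits of length $k+1$ with
$$x_{k+1}=h_{k+2}(u),\qquad\tilde x_{k+1}=j_k(u).$$
By (7), $\tilde x_k=u$, so we must show that $\|\Delta_k\|\le t_k$. The definition of $h_{k+2}$ gives
$$\Delta_k=x_k-u=-\varepsilon_{k+1}\big(a_{k+1}(x_{k+1})-x_k\big)-n,\qquad n\in N_{C_{k+1}}(x_{k+1}).$$
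Here $\|a_{k+1}(x_{k+1})-x_k\|\le5\rho$ and $\langle n,\Delta_{k+1}\rangle\ge0$. Therefore

$$q_k\le5\rho\,\varepsilon_{k+1}\|\Delta_{k+1}\|. \tag{11}$$

If $k=0$, then (10) and (11) give $\lambda\|\Delta_0\|^2\le5\rho\tau_0^6(\|\Delta_0\|+6\rho)$. Hence
$$\|\Delta_0\|\le5\rho\tau_0^6/\lambda+\rho\tau_0^3\sqrt{30/\lambda}\le t_0 .$$

If $k\ge1$, the induction hypothesis gives $\|\Delta_{k+1}\|\le\|\Delta_{k-1}\|+2t_{k-1}$. Using (9) twice and then (11), we obtain

$$\lambda\varepsilon_k\|\Delta_k\|^2+\frac\lambda2\varepsilon_{k-1}\|\Delta_{k-1}\|^2\le q_k\le5\rho\,\varepsilon_{k+1}(\|\Delta_{k-1}\|+2t_{k-1}). \tag{12}$$

Completing the square in $\|\Delta_{k-1}\|$ yields
$$\|\Delta_k\|^2\le\frac{10\rho\,\varepsilon_{k+1}t_{k-1}}{\lambda\varepsilon_k}+\frac{25\rho^2\varepsilon_{k+1}^2}{2\lambda^2\varepsilon_k\varepsilon_{k-1}}=\frac{\rho^2}{\lambda^2}\Big(120\,\tau_k^4+\frac{25}2\tau_k^{15/2}\Big)\le t_k^2 .$$
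This proves i) and ii).

For iii) we keep the same two orbits. By i), $\|\Delta_{k+1}\|\le8\rho$. So (11) and the first inequality in (12) give $\|\Delta_{k-1}\|^2\le80\rho^2\tau_k^{9/2}/\lambda$. Consequently
$$\|h_{k+2}(u)-h_k(u)\|\le\|\Delta_{k+1}\|+5\rho\varepsilon_k\le\|\Delta_{k-1}\|+2t_{k-1}+5\rho\varepsilon_k\le38\rho\tau_k/\lambda.\qquad\square$$

**Theorem 4.1.** *For every $(\lambda,\rho)$-link, the maps $h_{2k}$ converge uniformly to a monotone homeomorphism $h$ of $C_0$ onto $C_1$, and $\|h(x)-x\|\le4\rho$.*

*Let $h,\tilde h$ come from two $\delta$-close $(\lambda,\rho)$-links, and let $x\in C_0$, $\tilde x\in\tilde C_0$. Denote by $r$ the smaller and by $R$ the larger of $\|x-\tilde x\|$ and $\|h(x)-\tilde h(\tilde x)\|$. Then*

$$\langle h(x)-\tilde h(\tilde x),x-\tilde x\rangle+9\rho\delta\ \ge\ \frac\lambda8\Big(\frac\lambda{96}\Big)^6R^2\min\{1,R/\rho\}^6 . \tag{13}$$

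*In particular, with $c$ depending only on $\lambda$,*

$$R\le c\big(r+\rho^{6/7}r^{1/7}+(\rho\delta)^{1/2}+\rho^{7/8}\delta^{1/8}\big). \tag{14}$$

Proof. By Proposition 4.1 iii), $h_{2k}$ and $h_{2k+1}$ converge uniformly to continuous monotone maps $h:C_0\to C_1$ and $h':C_1\to C_0$. By ii) these maps are inverse to each other, and i) bounds the displacement.

Let $N$ be even. Take an orbit of the first link with $x_N=x$ and an orbit of the second with $\tilde x_N=\tilde x$. By (8) and Proposition 4.1, $\|n_k\|\le t_{k-1}+5\rho\varepsilon_k$ for $k\ge1$. With (10), this gives $\sum_k\|n_k\|\le4\rho$. The same bound holds for the $\tilde n_k$.

Put $\nu_k=\|n_k\|+\|\tilde n_k\|$. From (3), (8) and $\delta$-closeness we get $q_{-1}\ge-\rho\delta$ and
$$q_k\ge(1-\varepsilon_k)q_{k-1}+\varepsilon_k(\lambda\|\Delta_k\|^2-\rho\delta)-\delta\nu_k .$$
Thus the numbers $q_k+\rho\delta+\delta\sum_{i=0}^k\nu_i$ are nonnegative and satisfy the recursion (9). Since $\prod_i(1-\varepsilon_i)\ge1/2$, it follows that
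$$q_{N-1}+9\rho\delta\ge\frac\lambda2\varepsilon_k\|\Delta_k\|^2\qquad(0\le k<N).$$
By Proposition 4.1 ii), $\|\Delta_k\|\ge\|\Delta_N\|-4t_k$ for even $k$, and $\|\Delta_k\|\ge\|\Delta_{N-1}\|-4t_k$ for odd $k$.

Let $E$ be the left-hand side of (13), and let $N\to\infty$. We have $\Delta_N=x-\tilde x$ and $\Delta_{N-1}\to h(x)-\tilde h(\tilde x)$. Hence, for all $k$ of one fixed parity,
$$E\ge\frac\lambda2\tau_k^3\max\{R-4t_k,0\}^2 .$$
This proves (13) if $R=0$. If $R>0$, take the least $k$ of that parity with $8t_k\le R$, that is, with $\tau_k^2\le\lambda R/(96\rho)$. Then $E\ge\lambda\tau_k^3R^2/8$. If $k\le1$, we have $\tau_k^3\ge(\lambda/5)^6$. If $k\ge2$, minimality gives $\tau_k^3=\tau_{k-2}^{12}>(\lambda R/(96\rho))^6$. In both cases (13) follows.

Finally $E\le2\max\{rR,9\rho\delta\}$. Treating $R\ge\rho$ and $R<\rho$ separately gives (14). $\square$

Taking homotheties for $a_0$ and $a_1$, we obtain a purely geometric statement.

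**Corollary 4.1.** *Let $C_0,C_1\subset\mathbb B$ be nonempty closed convex sets and let $0<\lambda\le1$. Suppose that each set contains a translate of $\lambda$ times the other. Then there is a monotone homeomorphism of $C_0$ onto $C_1$ which, together with its inverse, is $1/7$-Hölder with a constant depending only on $\lambda$.*

**5. Solution sets of cone inclusions.** We begin with convex processes, for which the result is global.

**Theorem 5.1.** *Let $T$ be a closed convex process from the Hilbert space $X$ onto the Banach space $Y$, with $\|T^{-1}\|\le B$. There are monotone homeomorphisms $H_y:T^{-1}(0)\to T^{-1}(y)$, $y\in Y$, such that*
$$\|H_y(x)-x\|\le4B\|y\|,\qquad H_{ty}(tx)=tH_y(x)\quad(t>0).$$
*Let $r$ and $R$ be the smaller and the larger of $\|x-\tilde x\|$ and $\|H_y(x)-H_{\tilde y}(\tilde x)\|$, and put $\rho=B\max\{\|y\|,\|\tilde y\|\}$. Then, with an absolute constant $c$,*
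$$R\le c\big(r+\rho^{6/7}r^{1/7}+\rho^{7/8}(B\|y-\tilde y\|)^{1/8}\big).$$
*Thus $(x,y)\mapsto(H_y(x),y)$ is a homeomorphism of $T^{-1}(0)\times Y$ onto the graph of $T$, and it and its inverse are Hölder continuous on bounded sets.*

Proof. Let $v(y)$ be the element of least norm in $T^{-1}(y)$. Put
$$C_0=T^{-1}(0),\quad C_1=T^{-1}(y),\quad a_0(x)=x+v(y),\quad a_1(x)=x+v(-y).$$
This is a $(1/2,\rho)$-link for every $\rho>B\|y\|$. Let $H_y$ be the output of the algorithm.

Now take $\rho>B\max\{\|y\|,\|\tilde y\|\}$ and $\delta=B\|y-\tilde y\|$. By (4) and (5), $\|v(\pm y)-v(\pm\tilde y)\|^2\le2\rho\delta$. Since $\langle\xi+\zeta,\xi\rangle\ge\frac12\|\xi\|^2-\frac12\|\zeta\|^2$, the links for $y$ and $\tilde y$ are $\delta$-close. We apply Theorem 4.1 and Remark 3, and let $\rho$ decrease to its lower bound. $\square$

We now perturb the map as well. Let $K\subset Y$ be a closed convex cone and $Q\subset X$ a bounded closed convex set. A map $g:Q\to Y$ is *$K$-concave* if
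$$g((1-t)x+tx')-(1-t)g(x)-tg(x')\in K\qquad(x,x'\in Q,\ 0\le t\le1).$$
Affine maps have this property. For a perturbation $f$ we put
$$S(f)=\{x\in Q\mid f(x)+g(x)\in K\}.$$
Robinson's condition reads $0\in\operatorname{int}(K-g(Q))$. It is necessary for any form of stability, because otherwise $S(f)$ is empty for some arbitrarily small constant $f$. After a translation and a dilation of $X$, and a dilation of $Y$, it takes the form (b) below.

Fix $m\ge1$ and vectors $e_1,\dots,e_m\in\mathbb B_Y$. A parameter $p=(\ell,\varphi_1,\dots,\varphi_m)$ consists of a continuous affine map $\ell:X\to Y$ and convex functions $\varphi_i:\mathbb B\to\mathbb R$. We set
$$f_p=\ell+\sum_{i=1}^m\varphi_ie_i,\qquad|p|=\|\ell\|_\infty+\sum_{i=1}^m\|\varphi_i\|_\infty,$$
where the suprema are taken over $\mathbb B$. The same formula defines $|p-\tilde p|$. Let $P_\mu$ be the set of parameters with $|p|\le\mu$ for which every $\varphi_i$ is $\mu$-Lipschitz. Opposite vectors may occur among the $e_i$, so differences of convex functions are included.

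Here is the main result of the paper.

**Theorem 5.2.** *There are $\mu>0$ and $c>0$, depending only on $m$, with the following property. Let $X$ be a Hilbert space, $Y$ a Banach space and $K\subset Y$ a closed convex cone. Suppose that*

(*a*) *$Q\subset\mathbb B$ is closed and convex, and $g:Q\to Y$ is continuous and $K$-concave,*

(*b*) *$\mathbb B_Y\subset K-g(Q)$.*

*Then there are homeomorphisms $H_p:S(0)\to S(f_p)$, $p\in P_\mu$, such that, for all $p,\tilde p\in P_\mu$ and $x,\tilde x\in S(0)$,*
$$\|H_p(x)-x\|\le c|p|,$$
$$\|H_p(x)-H_{\tilde p}(\tilde x)\|\le c\big(\|x-\tilde x\|^{1/7}+|p-\tilde p|^{1/16}\big),$$
$$\|x-\tilde x\|\le c\big(\|H_p(x)-H_{\tilde p}(\tilde x)\|^{1/7}+|p-\tilde p|^{1/16}\big).$$

Proof. The letter $c$ denotes constants depending only on $m$. We shall decrease $\mu\le1/8$ finitely many times, again depending only on $m$.

Call a family of maps $u_p:\mathbb B\to\mathbb B$, $p\in P_\mu$, *admissible* if $\|u_p(x)-x\|\le c|p|$ and

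$$\|(u_p(x)-x)-(u_{\tilde p}(\tilde x)-\tilde x)\|\le c\mu\|x-\tilde x\|+c|p-\tilde p|^{1/2}. \tag{15}$$

The composition of two admissible families is admissible.

*Step 1. Distance between solution sets.* Let $G(y)=\{x\in Q\mid y+g(x)\in K\}$. By (a), $G$ has closed convex graph. By (b), $G(y)\ne\emptyset$ for $y\in\mathbb B_Y$.

If $\|y\|,\|\tilde y\|\le1/2$, prolonging the segment from $y$ to $\tilde y$ by a length $1/2$ gives $\tilde y=(1-t)y+ty'$, with $y'\in\mathbb B_Y$ and $0\le t\le\min\{1,2\|y-\tilde y\|\}$. Then $(1-t)G(y)+tG(y')\subset G(\tilde y)$. Hence $G$ is $4$-Lipschitz on $\frac12\mathbb B_Y$.

The set $S(f)$ is the fixed point set of $x\mapsto G(f(x))$. If $f,\tilde f:\mathbb B\to\frac12\mathbb B_Y$ are $\frac18$-Lipschitz, Theorem 2.2 shows that $S(f)$ is nonempty and closed, and that

$$\operatorname{haus}(S(f),S(\tilde f))\le8\|f-\tilde f\|_\infty. \tag{16}$$

An affine map $\ell$ is $\|\ell\|_\infty$-Lipschitz. So, for small $\mu$, (16) applies to the maps $f_p$ and to the maps $\ell+y$ with $\|y\|\le1/4$. Note also that $y\mapsto S(\ell+y)$ has convex graph.

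*Step 2. Affine perturbations.* We construct admissible families $\alpha_p,\beta_p$ such that

$$\alpha_p(S(0))\subset S(\ell),\qquad\beta_p(S(\ell))\subset S(0). \tag{17}$$

Let $(\ell_0,\ell_1)$ be $(0,\ell)$ in the first case and $(\ell,0)$ in the second. For $x\in\mathbb B$ put
$$\sigma=4\|\ell\|_\infty,\qquad y=(1-\sigma)(\ell_1(x)-\ell_0(x)),\qquad\Psi_p(x)=\sigma\,S(\ell_1+y/\sigma),$$
with $\Psi_p(x)=\{0\}$ if $\sigma=0$. Here $y/\sigma$ is a constant perturbation of norm at most $1/4$. Since $y$ is affine in $x$, the graph of $\Psi_p$ is convex.

Consider two pairs $(p,x)$ and $(\tilde p,\tilde x)$ with $0<\sigma\le\tilde\sigma$. We have
$$\sigma\|y/\sigma-\tilde y/\tilde\sigma\|\le\|y-\tilde y\|+(\tilde\sigma-\sigma)/4 .$$
Therefore (16) gives
$$\operatorname{haus}(\Psi_p(x),\Psi_{\tilde p}(\tilde x))\le3(\tilde\sigma-\sigma)+8\sigma\|\ell-\tilde\ell\|_\infty+8\|y-\tilde y\|\le8\mu\|x-\tilde x\|+c|p-\tilde p|.$$
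The same bound is immediate when $\sigma=0$.

Let $w_p$ be the selection provided by Lemma 2.1 for the metric $c|p-\tilde p|$. Since $\|w_p(x)\|\le\sigma$, the maps $u_p(x)=(1-\sigma)x+w_p(x)$ form an admissible family. If $x\in S(\ell_0)$, then $x\in S(\ell_1-y/(1-\sigma))$. By convexity of the graph, $u_p(x)\in S(\ell_1)$. This proves (17).

*Step 3. Making the perturbed set convex.* Put $b_i=e_i/(4m)$ for $1\le i\le m$, and $b_0=-(b_1+\dots+b_m)$. Then $\|b_i\|\le1/4$ for all $i$. With $\varphi_0=0$, define
$$\theta_i=4m\Big(\varphi_i+2|p|+\sum_{l=1}^m\varphi_l\Big),\qquad0\le i\le m.$$
These functions are convex and $c\mu$-Lipschitz. In the supremum norm they are $c$-Lipschitz with respect to $p$. Moreover
$$0\le\theta_i\le16m|p|,\qquad f_p=\ell+\sum_{i=0}^m\theta_ib_i .$$
Let $v_i$ be the element of least norm in $S(\ell-b_i)$. By (4) and (16), $\|v_i-\tilde v_i\|\le4|p-\tilde p|^{1/2}$.

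Consider the convex set
$$Z=\Big\{(x,z)\in X\times\mathbb R^{m+1}\ \Big|\ x\in S\Big(\ell+\sum_iz_ib_i\Big)\Big\}.$$
It contains the points $(v_i,-\mathbf e_i)$, where $(\mathbf e_i)$ is the standard basis of $\mathbb R^{m+1}$. Also, $x\in S(f_p)$ if and only if $(x,\theta(x))\in Z$. For $x\in\mathbb B$ and $z\ge0$ put
$$\Pi(x,z)=\frac{x+\sum_iz_iv_i}{1+\sum_iz_i},\qquad\Phi_p(x)=\Pi(x,\theta(x)),\qquad D_p=\Phi_p(S(f_p)).$$
The formula
$$\Phi_p(x)-x=\frac{\sum_i\theta_i(x)(v_i-x)}{1+\sum_i\theta_i(x)}$$
shows that the family $\Phi_p$ is admissible. For small $\mu$, the map $\Phi_p$ is therefore bi-Lipschitz, and $D_p$ is closed.

If $x\in S(f_p)$, then $(\Phi_p(x),0)$ is a convex combination of $(x,\theta(x))$ and the points $(v_i,-\mathbf e_i)$. Hence

$$D_p\subset S(\ell). \tag{18}$$

We claim that $\Pi(x,z)\in D_p$ whenever $(x,z)\in Z$ and, for some $\kappa\ge0$,

$$0\le z_i\le32m\mu,\qquad\kappa\le z_i-\theta_i(x)\le2\kappa\qquad(0\le i\le m). \tag{19}$$

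For $s\in[0,3\kappa]^{m+1}$ write $|s|=\sum_is_i$. Since $\kappa\le32m\mu$, we have $|s|<1$ for small $\mu$. Define
$$x_s=(1-|s|)x+\sum_is_iv_i,\qquad z_s=(1-|s|)z-s .$$
By convexity, $(x_s,z_s)\in Z$.

Each coordinate of $(1-|s|)z-\theta(x_s)$ differs from $z_i-\theta_i(x)$ by at most $c\mu|s|$, which is at most $\kappa$ for small $\mu$. So the continuous map $s\mapsto(1-|s|)z-\theta(x_s)$ sends the cube $[0,3\kappa]^{m+1}$ into itself. By Brouwer's theorem it has a fixed point $s$. At this point $z_s=\theta(x_s)$, and hence $x_s\in S(f_p)$.

Replacing $(x,z)$ by $(x_s,z_s)$ multiplies both the numerator and the denominator of $\Pi$ by $1-|s|$. Thus $\Pi(x,z)=\Phi_p(x_s)$, which proves the claim.

The claim has two consequences. First, let $(x,z)$ be a convex combination of $(x',\theta(x'))$ and $(x'',\theta(x''))$, where $x',x''\in S(f_p)$. Let $J_i\ge0$ be the corresponding combination of $\varphi_i(x')$ and $\varphi_i(x'')$, minus $\varphi_i(x)$. Then
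$$z_i-\theta_i(x)=4m\Big(J_i+\sum_lJ_l\Big),$$
so (19) holds with $\kappa=4m\sum_lJ_l$. The linear-fractional map $\Pi$ sends segments onto segments. It follows that $D_p$ is convex.

Second, let $x\in S(\ell)$ and $z_i=32m|p|$ for all $i$. Then $(x,z)\in Z$, because $\sum_ib_i=0$, and (19) holds with $\kappa=16m|p|$. With this choice of $z$, the maps $\gamma_p=\Pi(\cdot,z)$ form an admissible family, and

$$\gamma_p(S(\ell))\subset D_p. \tag{20}$$

*Step 4. Conclusion.* Put
$$C_0=S(0),\qquad C_1=D_p,\qquad a_0=\gamma_p\circ\alpha_p,\qquad a_1=\beta_p .$$
By (17), (18) and (20), $a_0(C_0)\subset C_1$ and $a_1(C_1)\subset C_0$. Once $c\mu\le1/4$, inequality (15) implies
$$\langle u_p(x)-u_{\tilde p}(\tilde x),x-\tilde x\rangle\ge\tfrac12\|x-\tilde x\|^2-c^2|p-\tilde p| .$$
So we have a $(1/2,\rho)$-link for every $\rho>c|p|$, and in particular for $\rho=1$.

By (15) and (16), $\operatorname{haus}(D_p,D_{\tilde p})\le c|p-\tilde p|^{1/2}$. With $\rho=1$, the links for $p$ and $\tilde p$ are therefore $\delta$-close for $\delta=c|p-\tilde p|^{1/2}$.

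Let $h^p:S(0)\to D_p$ be the output of the algorithm. By Theorem 4.1 and Remark 3, the maps $h^p$ satisfy the three estimates of the statement. Define $H_p=\Phi_p^{-1}\circ h^p$. The map $\Phi_p$ moves points by at most $c|p|$. By (15), each of the numbers $\|x-\tilde x\|$ and $\|\Phi_p(x)-\Phi_{\tilde p}(\tilde x)\|$ is at most twice the other plus $c|p-\tilde p|^{1/2}$. Hence the three estimates pass to $H_p$. $\square$

Theorem 5.2 allows us to compare a nonlinear problem with its linearization.

**Corollary 5.1.** *Let $C\subset X$ be closed and convex, and let $x^*\in C$ satisfy $F(x^*)\in K$. Suppose that $F$ has a Lipschitz derivative near $x^*$, and that $F$ is the sum of a continuous affine map and a map with values in a finite-dimensional subspace. Put $g(x)=F(x^*)+F'(x^*)(x-x^*)$ and assume that $0\in\operatorname{int}(K-g(C))$. Then, for all small $r>0$, the sets*
$$\{x\in C\cap\mathbb B_r(x^*)\mid F(x)\in K\}\quad\text{and}\quad\{x\in C\cap\mathbb B_r(x^*)\mid g(x)\in K\}$$
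*are homeomorphic by a map which moves points by $O(r^2)$ and which, together with its inverse, is $1/7$-Hölder.*

Proof. By the Robinson–Ursescu theorem [15], a map with closed convex graph between Banach spaces sends every neighborhood of a preimage of an interior point of its range onto a neighborhood of that point. Together with convexity, this gives $\eta>0$ such that
$$\eta r\,\mathbb B_Y\subset K-g(C\cap\mathbb B_r(x^*))\qquad(0<r\le1).$$
Substitute $x=x^*+r\xi$ and divide $F$ and $g$ by $\eta r$. Then (a) and (b) hold.

The perturbation $f(\xi)=(F-g)(x^*+r\xi)/(\eta r)$ takes its values in a fixed finite-dimensional subspace. Choose a basis of unit vectors in this subspace. Each coordinate $\chi$ of $f$ vanishes at $0$ together with its gradient, and this gradient is $Lr$-Lipschitz with $L$ independent of $r$. So $\chi$ is the difference of the convex functions $\chi+\frac{Lr}2\|\xi\|^2$ and $\frac{Lr}2\|\xi\|^2$.

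Thus $f=f_p$ for a fixed $m$, and both $|p|$ and the Lipschitz constants of the $\varphi_i$ are $O(r)$. It remains to apply Theorem 5.2 and return to the variable $x$. $\square$

**Remark 4.** Theorem 5.2 applies to the sets (2) with no restriction on the rank. Let $g$ be the first affine model, let its process satisfy $\|T^{-1}\|\le B$, and take $0<\eta<r/B-\operatorname{dist}(g(x_1),K)$. Then $\eta\mathbb B_Y\subset K-g(\mathbb B_r(x_1))$. Every affine model within $\mu\eta$ of $g$ on $\mathbb B_r(x_1)$ therefore has, in this ball, a feasible set which is a bi-Hölder copy of the first one. Here $\mu$ is an absolute constant.

**6. An example.** We show that Hölder continuity cannot be replaced by Lipschitz continuity, even for one linear inequality on a compact convex set.

Choose integers $d_1,d_2,\dots$ inductively, so that the compact set
$$[0,1]\times\prod_{i<k}\{u_i\in\mathbb R^{d_i}\mid\|u_i\|\le2^{-i}\}$$
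can be covered by fewer than $d_k$ sets of diameter at most $2^{-k}$. Let $X$ be the Hilbert sum $\mathbb R\oplus\mathbb R^{d_1}\oplus\mathbb R^{d_2}\oplus\cdots$, and put
$$\Lambda=\{(s,u)\in X\mid\|u_k\|\le2^{-k}s\ \text{ for all }k\},\qquad Q=\Lambda\cap\{s\le1/2\}.$$

The process defined on $\Lambda$ by $T(s,u)=s-\mathbb R_+$ satisfies the assumptions of Theorem 5.1, and $T^{-1}(y)=\Lambda\cap\{s\ge y\}$. The data $Q$, $g(s,u)=2s$ and $K=\mathbb R_+$ satisfy those of Theorem 5.2, and $S(-2y)=Q\cap\{s\ge y\}$.

**Proposition 6.1.** *Let $0<y<1/2$ and let $M$ be $\Lambda$ or $Q$. Suppose that a bijection $H:M\to M\cap\{s\ge y\}$ is $\alpha$-Hölder near $0$, and that its inverse is $\beta$-Hölder near $H(0)$, where $\alpha,\beta>0$. Then $\alpha(1+\beta)\le1$. In particular, if $\alpha=\beta$, then*
$$\alpha\le\frac{\sqrt5-1}2 .$$

Proof. On $\Lambda\cap\{s\le1\}$, the tail $(u_i)_{i\ge k}$ has norm at most $2\cdot2^{-k}$. So this set is covered by fewer than $d_k$ sets of diameter at most $5\cdot2^{-k}$. By homogeneity, among any $d_k$ points of $\Lambda$ of norm at most $t$, two are within $5t2^{-k}$ of each other.

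Write $H(0)=(s,u)$, so that $s\ge y$. Replace the block $u_k$ by $y2^{-k}$ times each standard basis vector of $\mathbb R^{d_k}$. This gives $d_k$ points of $M\cap\{s\ge y\}$. They are at distance $\sqrt2\,y2^{-k}$ from each other and within $(s+y)2^{-k}$ of $H(0)$.

For large $k$, their preimages have norm $O(2^{-k\beta})$. Two of these preimages are therefore at distance $O(2^{-k(1+\beta)})$. Applying $H$ gives
$$\sqrt2\,y\,2^{-k}=O\big(2^{-k\alpha(1+\beta)}\big),$$
and the conclusion follows as $k\to\infty$. $\square$

The best exponent in place of $1/7$ in Theorems 5.1 and 5.2 thus lies between $1/7$ and $\frac{\sqrt5-1}2$. We leave its value open, as well as the question whether Corollary 5.1 holds without the assumption of finite rank.

## REFERENCES

[1] E. Asplund. Averaged norms. *Israel J. Math.* **5** (1967), 227–233.

[2] C. Bessaga, A. Pełczyński. Selected Topics in Infinite-Dimensional Topology. Warsaw, PWN, 1975.

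[3] L. A. Caffarelli. Boundary regularity of maps with convex potentials. *Comm. Pure Appl. Math.* **45** (1992), 1141–1151.

[4] A. L. Dontchev. A local selection theorem for metrically regular mappings. *J. Convex Anal.* **11** (2004), 81–94.

[5] J. Guddat, H. Th. Jongen, J. Rückmann. On stability and stationary points in nonlinear optimization. *J. Austral. Math. Soc. Ser. B* **28** (1986), 36–56.

[6] O.-H. Keller. Die Homoiomorphie der kompakten konvexen Mengen im Hilbertschen Raum. *Math. Ann.* **105** (1931), 748–758.

[7] D. Kinderlehrer, G. Stampacchia. An Introduction to Variational Inequalities and Their Applications. New York, Academic Press, 1980.

[8] T.-C. Lim. On fixed point stability for set-valued contractive mappings with applications to generalized differential equations. *J. Math. Anal. Appl.* **110** (1985), 436–441.

[9] M. Messerschmidt. A pointwise Lipschitz selection theorem. arXiv:1611.08435.

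[10] G. J. Minty. On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions. *Bull. Amer. Math. Soc.* **76** (1970), 334–339.

[11] S. B. Nadler, Jr. Multi-valued contraction mappings. *Pacific J. Math.* **30** (1969), 475–488.

[12] A. Pietrus, C. Jean-Alexis. Newton-secant method for functions with values in a cone. *Serdica Math. J.* **39** (2013), 271–286.

[13] S. M. Robinson. Normed convex processes. *Trans. Amer. Math. Soc.* **174** (1972), 127–140.

[14] S. M. Robinson. Extension of Newton's method to nonlinear functions with values in a cone. *Numer. Math.* **19** (1972), 341–347.

[15] S. M. Robinson. Regularity and stability for convex multivalued functions. *Math. Oper. Res.* **1** (1976), 130–143.

[16] S. M. Robinson. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM J. Numer. Anal.* **13** (1976), 497–513.
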